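# Limits of Robust Inference for High Dimensional Cox Regression without a Known Bound on the Relative Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing high dimensional inference for misspecified Cox models assumes a bound on the relative risks at the pseudo-true parameter $\beta_0$. We study the cost of not knowing such a bound. The covariates lie in $[-1,1]$, have bounded fourth moments in every direction, and are nondegenerate among survivors. We construct an interval for one coefficient that has guaranteed coverage whenever $\beta_0$ is $s$-sparse, however large it is. Call a law regular if $\|\beta_0\|_2$, the eighth moment of the relative risk, and the $\ell_1$ norm of the relevant row of the inverse information are bounded. At regular laws the interval has length $\mathcal O_P\{n^{-1/2}+(s\log p+e^{\|\beta_0\|_1})/n\}$, provided $s^2\log p$ and $e^{\|\beta_0\|_1}$ are $o(n)$. The exponential term is necessary. Suppose $s\log p=\mathcal O(\sqrt n)$ and the inactive covariates have conditional mean zero. Then root-$n$ length is attainable at a regular law if and only if $\|\beta_0\|_1\le\frac12\log n+\mathcal O(1)$, even when that law is an exact Cox model with bounded relative risks. For $\log p=n^{o(1)}$ we also find sharp thresholds for uniform consistency. They are $s=\log^2n$ when $\|\beta_0\|_2\le1$, and an explicit multiple of $\log n$ for independent $\pm1$ covariates with bounded coefficients. Neither is present under correct specification.

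**Keywords:** Cox regression, debiased Lasso, honest confidence interval, lower bound, misspecification

## 1 Introduction

When the model of Cox (1972) is misspecified, the partial likelihood estimates a pseudo-true parameter $\beta_0$, and a sandwich variance yields confidence intervals for it (Struthers and Kalbfleisch, 1986; Lin and Wei, 1989). Kong, Yu, Zhang and Cheng (2018) carried this to $p\gg n$ with a de-sparsified Lasso, allowing $o(\sqrt n/\log p)$ nonzero coefficients. Because the loss is not Lipschitz, they require in their Assumption 2 that

$$\max_{i\le n}|X_i^T\beta_0|\le \text{constant}. \tag{1}$$

This replaces the $\ell_1$ bound on the coefficients used by Kong and Nan (2014). Under correct specification, Huang et al. (2013) obtained oracle inequalities with neither bound. It is therefore natural to ask whether robust inference can do without (1), or with a version of (1) that holds only for the observed sample.

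We show that it cannot, and that the governing quantity is again $\|\beta_0\|_1$. Consider intervals that must cover $\beta_{0j}$ under every law with a sparse pseudo-true parameter and a bounded, nondegenerate design (Assumptions 1–3). At a regular law with conditionally centered inactive covariates, every such interval has length at least of order $\min\{e^{\|\beta_0\|_1}/n,\,1/s\}$ when $s\le\sqrt n$ (Theorem 1). We construct an interval whose length at regular laws has the same term $e^{\|\beta_0\|_1}/n$ (Theorem 2). For $s\log p=\mathcal O(\sqrt n)$, this places the boundary for root-$n$ inference at $\|\beta_0\|_1=\frac12\log n$, up to an additive constant.

We then turn to estimation, with $\log p=n^{o(1)}$. If $\|\beta_0\|_2\le1$, uniform consistency is lost at $s=\log^2n$, even among laws under which (1) holds with probability tending to one (Theorem 3). If the design is known to consist of independent signs and the coefficients are bounded by $\theta$, it is lost at $s=\log n/\psi(\theta)$ for an explicit function $\psi$ (Theorem 4). These results do not contradict those of Kong et al. (2018) when (1) is read as an almost sure bound. They show that this reading, which the sample cannot confirm, is what permits polynomial rather than logarithmic sparsity.

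The main technical tool is Lemma 2. It expands the population score equation around an arbitrary pilot value using only clipped relative risks. It needs no bound on $X^T\beta_0$ and no closeness between the pilot and $\beta_0$.

Several ingredients have precedents. The unbounded influence of long survivors with high risk scores is classical (Reid and Crépeau, 1985; Bednarski, 1993). Moving a parameter by undetectable contamination goes back to Bahadur and Savage (1956). Lengths made of a standard error plus a range divided by $n$ are familiar for bounded means (Maurer and Pontil, 2009), and exponential sample sizes are familiar in importance sampling (Chatterjee and Diaconis, 2018). Our correction step follows Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Cai and Guo (2017) showed that the term $s\log p/n$ is unavoidable in linear regression. The Cox intervals of Fang et al. (2017), Yu et al. (2018) and Xia et al. (2021) assume correct specification. For misspecified logistic regression with Gaussian design, Chardon et al. (2024) showed that a sample size polynomial in the signal strength suffices. We know of no earlier lower bound addressing condition (1).

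## 2 A certified de-sparsified Lasso interval

We observe $n$ independent copies of $(Y,\Delta,X)\sim P$. Here $X\in[-1,1]^p$, $Y\le\tau$ is the minimum of a failure time $T$ and a censoring time, and $\Delta$ indicates failure. Throughout, $p\ge n$, $\lambda_0=\sqrt{\log p/n}$, and $\|\cdot\|$ is the Euclidean norm. The working hazard is proportional to $\exp(X^T\beta)$. Put

$$\widehat\mu_0(t;\beta)=\frac1n\sum_{i=1}^n1(Y_i\ge t)e^{X_i^T\beta},\qquad l_n(\beta)=-\frac1n\sum_{i=1}^n\Delta_i\{X_i^T\beta-\log\widehat\mu_0(Y_i;\beta)\}.$$

The Lasso $\widehat\beta$ minimizes $l_n(\beta)+2\lambda\|\beta\|_1$. With $\mu_0=\mathbb E\widehat\mu_0$ and $F(t)=P(Y\le t,\Delta=1)$, the pseudo-true parameter $\beta_0=\beta_0(P)$ minimizes

$$l(\beta)=-\mathbb E(\Delta X^T\beta)+\int\log\mu_0(t;\beta)\,dF(t).$$

This is the expectation of the intermediate function of Kong et al. (2018). Write $\Sigma=\ddot l(\beta_0)$, let $\Theta_j$ be the $j$th row of $\Theta=\Sigma^{-1}$, and let $e_j$ be the $j$th unit vector. Let $\|v\|_{(s)}$ be the Euclidean norm of the $s$ entries of $v$ that are largest in absolute value.

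Our interval for $\beta_{0j}$ takes as inputs a sparsity bound $s$, a radius $L\ge1$, the constant $K$ of Section 3.1, and constants $C_1,C_2$. Split the sample into three parts of size $N=\lfloor n/3\rfloor$, with losses $l^{(1)},l^{(2)},l^{(3)}$.

1. Compute the Lasso on part 1 with $\lambda=C_1\lambda_0$. Keep its $s$ largest entries in absolute value to obtain $b$. If $\|b\|>K+1$, replace $b$ by $0$.
2. Let $m$ minimize $\|\ddot l^{(2)}(b)m-e_j\|_{(s)}$ subject to $\|m\|_1\le L$ and $\|m\|\le C_1$.
3. Compute $\widehat b_j=b_j-m^T\dot l^{(3)}(b)$ and
$$\widehat q=\frac{e^{\|b\|_1}+s\log p}{n}+\|\dot l^{(3)}(b)\|_{(s)}^2+L^{-2}\|\ddot l^{(3)}(b)m-e_j\|_{(s)}^2 .$$

If $\widehat q\le1/C_2$ and the average of $\exp(4X_i^Tb)$ over part 3 is at most $C_1$, report

$$\mathrm{CI}_j=\big[\widehat b_j-C_2(n^{-1/2}+L\widehat q),\ \widehat b_j+C_2(n^{-1/2}+L\widehat q)\big]. \tag{2}$$

Otherwise report $\mathrm{CI}_j=\mathbb R$. Both optimization problems are convex. The term $e^{\|b\|_1}/n$ allows for individuals too rare to appear in the sample.

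## 3 Theoretical properties

### 3.1 Pseudo-true Parameter

Fix $K\ge1$ and $\alpha\in(0,1/2)$. The quantities $p,s,L$ and $P$ may depend on $n$.

**Assumption 1.** $\|X\|_\infty\le1$, and $\mathbb E(u^TX)^4\le K\|u\|^4$ for all $u$.

**Assumption 2.** $P(\Delta=1)\ge1/K$, and $\mathbb E\{1(Y=\tau)(u^TX-z)^2\}\ge\|u\|^2/K$ for all $u\in\mathbb R^p$ and $z\in\mathbb R$.

**Assumption 3.** The function $l$ has a minimizer $\beta_0$, with at most $s$ nonzero entries.

**Assumption 4.** $\|\beta_0\|\le K$, $\mathbb E\exp(8X^T\beta_0)\le K$, and $\|\Theta_j\|_1\le L$.

Let $\mathcal P(s,K)$ be the class of laws satisfying Assumptions 1–3, and let $\mathcal R(s,K,L)$ be the subclass that also satisfies Assumption 4. An interval is *honest* over a class if it covers $\beta_{0j}$ with probability at least $1-\alpha$ under every member.

Assumption 2 says that the covariates of the survivors are not collinear. It makes $l$ strictly convex, so $\beta_0$ is unique. The class $\mathcal P(s,K)$ imposes no form on the true hazard, no bound on $\beta_0$, and no condition on $\Theta$. Assumption 4 describes the laws at which we evaluate length. It is never used for coverage.

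We also use the following condition on an index set $S$:

$$\mathbb E(X_{S^c}\mid X_S,Y,\Delta)=0. \tag{3}$$

It holds if failure and censoring depend on $X$ only through $X_S$ and $\mathbb E(X_{S^c}\mid X_S)=0$. Part (b) of the next lemma restates Theorem 1 of Kong et al. (2018).

**Lemma 1.** *(a) If $X^T\beta_0\ge z$ on an event $G\subseteq\{Y=\tau\}$ of positive probability, then*
$$z\le\log\{1/P(G)\}+\mathbb E(X^T\beta_0\mid\Delta=1).$$
*(b) Under (3), setting $\beta_{S^c}$ to zero does not increase $l(\beta)$. Hence $\beta_0$ is supported on $S$.*

By part (a), a group of survivors with probability near $1/n$ cannot have a risk score much above $\log n$. Such a group constrains $\beta_0$ without being observed.

The next lemma limits what an unobserved group can do. Fix $b\in\mathbb R^p$ and $M\in[1,\infty]$. Put $\omega=\min(e^{X^Tb},M)$ and $\pi(t)=\mathbb E\{1(Y\ge t)\omega\}$. Let $\nu_t$ have density $1(Y\ge t)\omega/\pi(t)$ with respect to $P$, and let $\bar x_t=\mathbb E_{\nu_t}X$. Define

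$$g=\int\bar x_t\,dF-\mathbb E(\Delta X),\qquad H=\int\mathrm{Cov}_{\nu_t}(X)\,dF,$$

$$r=\int\log\frac{\mu_0(t;b)}{\pi(t)}\,dF,\qquad D(\delta)=\int\log\mathbb E_{\nu_t}e^{\delta^T(X-\bar x_t)}\,dF.$$

When $M=\infty$, we have $g=\dot l(b)$, $H=\ddot l(b)$, $r=0$ and $D(\delta)=l(b+\delta)-l(b)-g^T\delta$.

**Lemma 2.** *For every $b$ and $M$, the vector $\delta=\beta_0-b$ satisfies*
$$D(\delta)\le r-g^T\delta,\qquad \|g+H\delta\|_\infty\le2(r-g^T\delta).$$

**Example 1.** Let $X$ be uniform on $\{-1,1\}^p$, conditioned on $|X_1+\dots+X_s|\le5\sqrt s$. Let the hazard be constant in time and proportional to $\exp\{(X_1+\dots+X_s)/\sqrt s\}$. Censor only at $\tau$, and scale the hazard so that $P(T\le\tau)=1/5$. This is an exact Cox model with
$$|X^T\beta_0|\le5,\qquad\|\beta_0\|=1,\qquad\|\beta_0\|_1=\sqrt s.$$
It satisfies (3) with $S=\{1,\dots,s\}$. It belongs to $\mathcal R(s,K,L)$ for absolute constants $K,L$ and every $j$, as verified in Appendix A.6.

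### 3.2 Length of Honest Intervals

The lower bound holds at every law satisfying its conditions, not only at a least favorable one.

**Theorem 1.** *Let $P\in\mathcal R(s,K,L)$ with $s\le\sqrt n$. Suppose (3) holds for some $S\ni j$ with $|S|\le s$. There is $c>0$, depending only on $K$, such that for every $\eta\in(0,1]$ some $P'\in\mathcal P(s,2K)$ is within total variation distance $\eta/n$ of $P$ and satisfies*
$$|\beta_{0j}(P')-\beta_{0j}(P)|\ge c\,\eta\min\Big\{\frac{e^{\|\beta_0(P)\|_1}}{n},\ \frac1{Ls}\Big\}. \tag{4}$$
*Consequently, every interval honest over $\mathcal P(s,2K)$ has length at least the right side of (4), with $P$-probability at least $1-2\alpha-\eta$.*

**Theorem 2.** *There are constants $C_1(K)$, $C_2(K,\alpha)$ and $n_0(K,\alpha)$ for which the interval of Section 2 has the following properties.*

*(a) For $n\ge n_0$ and all $p\ge n$, $s\ge 1$ and $L\ge1$, it is honest over $\mathcal P(s,K)$.*

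*(b) Along any sequence $P\in\mathcal R(s,K,L)$ with $s^2\log p=o(n)$ and $e^{\|\beta_0\|_1}=o(n)$, its length is*
$$\mathcal O_P\Big(\frac1{\sqrt n}+L\,\frac{s\log p+e^{\|\beta_0\|_1}}{n}\Big).$$

**Corollary 1.** *Let $L$ be fixed and $s\log p=\mathcal O(\sqrt n)$. Let $P_n\in\mathcal R(s,K,L)$ satisfy (3) for some $S\ni j$ with $|S|\le s$. Intervals that are honest over $\mathcal P(s,2K)$ and have length $\mathcal O_P(n^{-1/2})$ under $P_n$ exist if and only if*
$$\|\beta_0(P_n)\|_1\le\tfrac12\log n+\mathcal O(1).$$
*If $\sqrt n\le e^{\|\beta_0\|_1}\le n/s$, the optimal order of the length is $e^{\|\beta_0\|_1}/n$.*

In Example 1 with $j=1$ and $s=\lceil(a\log n)^2\rceil$, root-$n$ length is attainable exactly when $a\le1/2$. For $1/2<a<1$ the optimal length has order $n^{a-1}$.

Wald intervals fail above the threshold. In the setting of Corollary 1, suppose $e^{\|\beta_0\|_1}/\sqrt n\to\infty$, and let $\eta\to0$ slowly in Theorem 1. Any interval whose endpoints are within $\mathcal O_P(n^{-1/2})$ of $\beta_{0j}(P_n)$ under $P_n$ then has coverage tending to zero under $P_n'$.

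Theorems 1 and 2 need not match when $L$ grows or when $e^{\|\beta_0\|_1}\gg n/s$. The constants in (2) are not optimized, so the interval is a benchmark for what is attainable rather than a practical recommendation.

### 3.3 Sparsity Thresholds for Consistency

In this subsection $\log p=n^{o(1)}$. The first result shows that (1) cannot be weakened to a statement holding with high probability.

**Theorem 3.** *Let $s=\lceil(a\log n)^2\rceil$ with $a>0$ fixed. Let $\mathcal B=\{P\in\mathcal P(s,K):\|\beta_0\|\le1\}$, where $K$ is a sufficiently large constant.*

*(a) If $a<1$, the Lasso with a suitable $\lambda$ is consistent in $\ell_2$, uniformly over $\mathcal B$.*

*(b) If $1<a'<a$, then for large $n$ there are $P,P'\in\mathcal B$ whose $n$-fold products are within total variation distance $n^{1-a'}$, while*
$$\|\beta_0(P)-\beta_0(P')\|\ge1-a'/a-o(1).$$
*Hence no estimator is uniformly consistent. Under both laws:*

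- *censoring occurs only at $\tau$, and the smallest eigenvalue of $\Sigma$ is bounded away from zero;*
- *every row of $\Theta$ has at most $s$ nonzero entries and bounded $\ell_1$ norm;*
- *$\max_i|X_i^T\beta_0|\le5$ with probability at least $1-n^{1-a'}$.*

A logarithmic threshold persists when the design is known exactly. Let $\mathcal Q(s,\theta)$ contain the laws with $X$ uniform on $\{-1,1\}^p$, an arbitrary conditional hazard, censoring only at $\tau$, $1/5\le P(T\le\tau)\le1/4$, and an $s$-sparse $\beta_0$ with $\|\beta_0\|_\infty\le\theta$. Define

$$I(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u),\qquad \psi(\theta)=\max\{\theta u:0\le u\le1,\ I(u)\le\theta u\}.$$

Then $\psi(\theta)=\theta$ for $\theta\ge\log2$, and $\psi(\theta)\sim2\theta^2$ as $\theta\to0$.

**Theorem 4.** *Fix $\theta>0$ and suppose $s\,\psi(\theta)/\log n\to a\in(0,\infty)$.*

*(a) If $a<1$, the minimax rate for $\beta_{01}$ over $\mathcal Q(s,\theta)$ is $n^{-(1-a)/2+o(1)}$. Precisely, fix $\eta>0$. The Lasso with a suitable $\lambda$ satisfies $\|\widehat\beta-\beta_0\|\le n^{-(1-a)/2+\eta}$ with probability tending to one, uniformly over the class. For large $n$, every estimator of $\beta_{01}$ errs by at least $n^{-(1-a)/2-\eta}$ with probability at least $1/4$ under some member.*

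*(b) If $a>1$, there is $c>0$ such that, for large $n$, every estimator of $\beta_{01}$ errs by at least $c$ with probability at least $1/4$ under some member.*

Both thresholds are caused by misspecification.

**Proposition 1.** *Restrict the class in Theorem 3 or 4 to laws under which the working model holds and censoring is conditionally independent of $T$ given $X$. For every $a>0$ and $\eta>0$, the Lasso with $\lambda=4\lambda_0$ then satisfies $\|\widehat\beta-\beta_0\|\le n^{-1/2+\eta}$ with probability tending to one, uniformly.*

## Appendix

### A.1 Notations

Positive constants $c,C$ may change from line to line. They depend only on $K$ unless stated otherwise. We write $\mathbb P_N$ for the empirical measure of $N$ observations and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. Put
$$\bar X(t;\beta)=\mathbb E\{1(Y\ge t)Xe^{X^T\beta}\}/\mu_0(t;\beta).$$
In Appendix A.2, $P\in\mathcal P(s,K)$ and $B=\max(1,\|\beta_0\|)$. All probability bounds are uniform over the laws satisfying the stated conditions.

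### A.2 Technical Lemmas

**Lemma 3.** *(a) For every $b$, unit vector $u$ and real $z$,*
$$P\{Y=\tau,\ |X^Tb|\le C\|b\|,\ |u^TX-z|\ge c\}\ge c.$$
*(b) If $\|b\|\le K+1$ and $\mathbb E\omega^4\le A$, then $\pi(\tau)\ge c$ and $D(\delta)\ge c_A\min(\|\delta\|^2,\|\delta\|)$ for all $\delta$.*

*(c) We have $\mu_0(\tau;\beta_0)\ge e^{-CB}$. There is an interval $J$ with right endpoint $\tau$ such that $F(J)\ge1/(2K)$ and $\mu_0(t;\beta_0)\le e^{CB}$ on $J$. Also, $\Sigma\succeq e^{-CB}I_p$.*

*(d) Under Assumption 4, if $\|\beta-\beta_0\|_1\le1$, then $\|\dot l(\beta)\|+\|\ddot l(\beta)-\Sigma\|_{\rm op}\le C\|\beta-\beta_0\|$.*

*Proof.* (a) Assumption 2 with $u=e_1$ and $z=0$ gives $P(Y=\tau)\ge1/K$. Let $z_0=1+(2K^2)^{1/4}$. If $|z|>z_0$, Markov's inequality gives $P(Y=\tau,|u^TX-z|\ge1)\ge1/(2K)$.

If $|z|\le z_0$, the variable $V=1(Y=\tau)(u^TX-z)^2$ has $\mathbb EV\ge1/K$ and $\mathbb EV^2\le C$. The Paley–Zygmund inequality gives $P\{V\ge1/(2K)\}\ge c$. Finally, $P(|X^Tb|>C\|b\|)\le K/C^4$, which is at most half of either lower bound for large $C$.

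(b) On the event in (a) we have $\omega\ge c$. Thus $c\le\pi(t)\le A^{1/4}$ for $t\le\tau$. Since $e^y-1-y\ge\min(y^2,1)/3$, part (a) with $u=\delta/\|\delta\|$ and $z=u^T\bar x_t$ gives
$$\mathbb E_{\nu_t}e^{\delta^T(X-\bar x_t)}\ge1+c_A\|\delta\|^2\qquad(\|\delta\|\le1).$$
Take logarithms and integrate. The case $\|\delta\|>1$ follows because $D$ is convex and $D(0)=0$.

(c) The first claim follows from (a). Since $l(\beta_0)\le l(0)\le0$,
$$\int\log\mu_0(t;\beta_0)\,dF\le\mathbb E|X^T\beta_0|\le CB.$$
Apply Markov's inequality to the nonnegative, nonincreasing function $\log\mu_0(\cdot\,;\beta_0)+CB$ to obtain $J$. For a unit vector $u$, part (a) then gives
$$u^T\Sigma u=\int\frac{\inf_z\mathbb E\{1(Y\ge t)e^{X^T\beta_0}(u^TX-z)^2\}}{\mu_0(t;\beta_0)}\,dF\ge e^{-CB}.$$

(d) The second and third derivatives of $\log\mu_0(t;\beta)$ are central moments of $X$ under the density $1(Y\ge t)e^{X^T\beta}/\mu_0(t;\beta)$. For $\|\beta-\beta_0\|_1\le1$, this density is bounded in $L_4(P)$, by (c) and Assumption 4. Hölder's inequality and Assumption 1 bound the third absolute moment of $u^TX$ under it by $C\|u\|^3$. Both derivatives therefore have bounded operator norm. Integrate along the segment from $\beta_0$ to $\beta$. ∎

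**Lemma 4.** *Let $|f_k|\le f$ for $k\le d$, and let $\sigma^2\ge\mathbb Ef^2$. For $x\ge3$,*
$$P\Big\{\max_k\sup_t|(\mathbb P_N-P)f_k1(Y\ge t)|>\frac{x\sigma}{\sqrt N}\Big\}\le16d\,e^{-x^2/32}+4P(\mathbb P_Nf^2>\sigma^2).$$

*Proof.* By symmetrization for probabilities (van der Vaart and Wellner, 1996, Lemma 2.3.7), the left side is at most four times the probability that the Rademacher process exceeds $x\sigma/(4\sqrt N)$. Condition on data with $\mathbb P_Nf^2\le\sigma^2$, and order the observations by $Y$. For each $k$, the supremum over $t$ is bounded by a maximum of partial sums. The Lévy and Hoeffding inequalities bound its exceedance probability by $4e^{-x^2/32}$. ∎

**Lemma 5.** *Fix $b$ and $M$ with $\|b\|\le K+1$ and $\mathbb E\omega^4\le A$. Let $\widetilde g,\widetilde H$ be $g,H$ computed from $\mathbb P_N$, where $N\asymp n$. With probability tending to one,*
$$\|\widetilde g-g\|_\infty+\|\widetilde H-H\|_{\max}\le C_A\lambda_0.$$
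*For each nonrandom $m$, we also have $m^T(\widetilde g-g)=\mathcal O_P(\|m\|/\sqrt n)$.*

*Proof.* Lemma 4 with $d=1$ shows that the empirical version of $\pi(t)$ has error $\mathcal O_P(n^{-1/2})$ uniformly in $t$. It therefore exceeds $\pi(\tau)/2\ge c$ with probability tending to one.

Next apply Lemma 4 to $\omega$, $\omega X_k$ and $\omega X_kX_{k'}$, with $\sigma^2=\sqrt A+1$ and $x=C\sqrt{\log p}$. Chebyshev's inequality gives $P(\mathbb P_N\omega^2>\sigma^2)\le A/N$. Hence the empirical versions of $\bar x_t$ and $\mathrm{Cov}_{\nu_t}(X)$ have entrywise error at most $C_A\lambda_0$, uniformly in $t$.

The remaining errors are $(\mathbb P_N-P)\{\Delta(\bar x_Y-X)\}$ and $(\mathbb P_N-P)\{\Delta\,\mathrm{Cov}_{\nu_Y}(X)\}$. Their summands have bounded entries, so Hoeffding's inequality applies.

For the last claim, repeat the argument with the single function $\omega\,m^TX$. Use $\mathbb E\omega^2(m^TX)^2\le\sqrt{AK}\|m\|^2$ and $|m^T\bar x_t|\le C_A\|m\|$, and replace Hoeffding's inequality by Chebyshev's. ∎

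**Lemma 6.** *There is $C_0=C_0(K)$ with the following property. If $\lambda\ge\lambda_0$, $P\{\|\dot l_n(\beta_0)\|_\infty\le\lambda\}\to1$ and $e^{C_0B}s\lambda\to0$, then $\|\widehat\beta-\beta_0\|=\mathcal O_P(e^{C_0B}\sqrt s\,\lambda)$.*

*Proof.* We adapt the argument of Huang et al. (2013). Let $G=\{Y=\tau,|X^T\beta_0|\le CB\}$, and define $\widehat\Gamma$ by
$$u^T\widehat\Gamma u=\inf_z\mathbb P_n1_G(u^TX-z)^2.$$
Its population version satisfies $\Gamma\succeq cI_p$ by Lemma 3(a), and $\|\widehat\Gamma-\Gamma\|_{\max}=\mathcal O_P(\lambda_0)$ by Hoeffding's inequality. Every risk set contains $G$. With $J$ from Lemma 3(c), it follows that
$$\ddot l_n(\beta_0)\succeq e^{-CB}\,\frac{\mathbb P_n\Delta1(Y\in J)}{\mathbb P_ne^{X^T\beta_0}1(Y\in J)}\,\widehat\Gamma .$$
The numerator exceeds $c$ with probability tending to one, and the denominator has mean at most $e^{CB}$. Let $\kappa$ be the minimum of $u^T\ddot l_n(\beta_0)u$ over unit vectors with $\|u\|_1\le4\sqrt s$. Since $s\lambda_0\to0$, we obtain $1/\kappa=\mathcal O_P(e^{C_0B})$.

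Let $\delta=\widehat\beta-\beta_0$, and let $S_0$ be the support of $\beta_0$. When $\|\dot l_n(\beta_0)\|_\infty\le\lambda$, the optimality conditions give
$$0\le\delta^T\{\dot l_n(\widehat\beta)-\dot l_n(\beta_0)\}\le3\lambda\|\delta_{S_0}\|_1-\lambda\|\delta_{S_0^c}\|_1.$$
Thus $\|\delta\|_1\le4\sqrt s\|\delta\|$. Put $y=\min(1,1/\|\delta\|_1)$. Between $\beta_0$ and $\beta_0+y\delta$, the normalized risk weights are at least $e^{-2}$ times their values at $\beta_0$. The same holds for the variances they define. By convexity,
$$y\,e^{-2}\kappa\|\delta\|^2\le3\lambda\sqrt s\|\delta\|.$$
Hence $y\|\delta\|_1\le12e^2s\lambda/\kappa$, which is below one with probability tending to one. This forces $y=1$, and the bound follows. ∎

**Lemma 7.** *Suppose $s\log p=n^{o(1)}$, $B=o(\log n)$ and $\|\beta_0\|_1=\mathcal O(\log n)$. Suppose $w=e^{X^T\beta_0}$ satisfies $\mathbb E\{w^21(w>M)\}\le M$ for some $1\le M\le n^{a+o(1)}$, where $a<1$. For small $\eta>0$, the Lasso with $\lambda=n^{-(1-a)/2+\eta/2}$ has $\|\widehat\beta-\beta_0\|\le n^{-(1-a)/2+\eta}$ with probability tending to one.*

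*Proof.* Write $\mu_0(t)=\mu_0(t;\beta_0)$. This lies between $e^{-CB}$ and $e^{\|\beta_0\|_1}$, so $\mathcal O(\log n)$ sets of the form $\{t:v\le\mu_0(t)<2v\}$, with $v\ge e^{-CB}$, cover $[0,\tau]$.

On one such set, $w1(Y\ge t)=f1(Y\ge t)$ with $f=w1\{\mu_0(Y)<2v\}$. We have $\mathbb Ef\le2v$, and hence $\mathbb Ef^2\le(2v+1)M$. Apply Lemma 4 to $f$ and the functions $fX_k$, with $\sigma^2=(2v+1)M\log^2n$ and $x=C\sqrt{\log p}$. The failure probability is $\mathcal O(\log^{-2}n)$ for each set.

With probability tending to one, therefore, the numerator and denominator of $\bar X(t;\beta_0)$ are estimated within $n^{o(1)}\sqrt{M/n}\,\mu_0(t)$, for all $t$ and all coordinates. Apply Hoeffding's inequality to $\Delta\{\bar X(Y;\beta_0)-X\}$, which has mean zero. This gives $\|\dot l_n(\beta_0)\|_\infty\le n^{-(1-a)/2+o(1)}$, and Lemma 6 applies. ∎

### A.3 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For (a), note that $\mu_0(t;\beta_0)\ge P(G)e^z$ for all $t\le\tau$. Therefore
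$$0\ge l(0)\ge l(\beta_0)\ge P(\Delta=1)\{z+\log P(G)-\mathbb E(X^T\beta_0\mid\Delta=1)\}.$$
For (b), condition (3) shows that removing $\beta_{S^c}$ leaves $\mathbb E(\Delta X^T\beta)$ unchanged. By conditional Jensen's inequality, it does not increase $\mu_0(t;\beta)$. ∎

*Proof of Lemma 2.* Let $\nu_t'$ have density $1(Y\ge t)e^{X^T\beta_0}/\mu_0(t;\beta_0)$, and put
$$Z_t=\delta^TX-\log\{\mu_0(t;\beta_0)/\pi(t)\},\qquad d_t=-\mathbb E_{\nu_t}Z_t.$$
Since $\omega\le e^{X^Tb}$, we have $\nu_t'\ge e^{Z_t}\nu_t\ge(1+Z_t)\nu_t$ as measures. Thus $\nu_t'-(1+Z_t)\nu_t$ is a nonnegative measure of mass $d_t$. Integrating $X-\bar x_t$ against it gives
$$\|\bar X(t;\beta_0)-\bar x_t-\mathrm{Cov}_{\nu_t}(X)\delta\|_\infty\le2d_t.$$
The score equation is $\int\bar X(t;\beta_0)\,dF=\mathbb E(\Delta X)$. Hence $\|g+H\delta\|_\infty\le2\int d_t\,dF$.

Also, $\mathbb E_{\nu_t}e^{Z_t}\le1$ and $\delta^T(X-\bar x_t)=Z_t+d_t$. Hence $D(\delta)\le\int d_t\,dF$. Finally,
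$$\int d_t\,dF=l(\beta_0)-l(b)+r-g^T\delta\le r-g^T\delta.\qquad∎$$

### A.4 Proof of Theorem 1

Write $\beta_0=\beta_0(P)$. For a small constant $c_0=c_0(K)$, set
$$\varepsilon=\eta\min\{1/n,\ c_0e^{-\|\beta_0\|_1}/(Ls)\},\qquad\rho=\varepsilon e^{\|\beta_0\|_1}\le c_0/(Ls).$$
Let $x_k=\mathrm{sign}(\beta_{0k})$ for $k\ne j$, with $\mathrm{sign}(0)=0$. The value $x_j\in\{-1,1\}$ will be chosen below. By Lemma 1(b), $x$ is supported on $S$. Moreover,
$$\|\beta_0\|_1-2K\le x^T\beta_0\le\|\beta_0\|_1.$$
Let $P'$ mix $P$, with weight $1-\varepsilon$, and the point mass at $(Y,\Delta,X)=(\tau,0,x)$, with weight $\varepsilon$.

*Membership.* The fourth moments increase by at most $\varepsilon s^2\|u\|^4\le\|u\|^4$. The quantities in Assumption 2 decrease by at most the factor $1-\varepsilon$. With $\varepsilon'=\varepsilon/(1-\varepsilon)$, the loss under $P'$ equals $(1-\varepsilon)(l+h)$ plus a constant, where
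$$h(\beta)=\int\log\{1+\varepsilon'e^{x^T\beta}/\mu_0(t;\beta)\}\,dF\ge0. \tag{5}$$
A strictly convex function with a minimizer is coercive, so $l+h$ has a minimizer $\beta'$. Condition (3) also holds under $P'$, so $\beta'$ is supported on $S$. Thus $P'\in\mathcal P(s,2K)$.

*Size of the shift.* Put $\delta=\beta'-\beta_0$ and
$$k_t=\frac{\varepsilon'e^{x^T\beta'}}{\mu_0(t;\beta')+\varepsilon'e^{x^T\beta'}}.$$
Since $\beta'$ minimizes $l+h$ and $\beta_0$ minimizes $l$,
$$\int k_t\,dF\le h(\beta')\le h(\beta_0)\le C\rho.$$
The score equation under $P'$ reads
$$\dot l(\beta')=-\int k_t\{x-\bar X(t;\beta')\}\,dF. \tag{6}$$
By Lemma 3(b) and convexity,
$$c\min(\|\delta\|^2,\|\delta\|)\le l(\beta')-l(\beta_0)\le\delta^T\dot l(\beta')\le C\rho\sqrt s\|\delta\|.$$
For small $c_0$ this gives $\|\delta\|\le C\rho\sqrt s$ and $\|\delta\|_1\le C\rho s\le1$.

*Direction of the shift.* It follows that, uniformly in $t$,
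$$k_t=\frac{\varepsilon e^{x^T\beta_0}}{\mu_0(t;\beta_0)}\{1+\mathcal O(\rho s)\},\qquad\|\bar X(t;\beta')-\bar X(t;\beta_0)\|_\infty=\mathcal O(\rho s).$$
Lemma 3(d) gives $\|\dot l(\beta')-\Sigma\delta\|\le C\rho^2s$. Substituting in (6),
$$\|\Sigma\delta+\bar k(x-\bar x)\|_\infty\le C\rho^2s,\qquad\bar k=\varepsilon e^{x^T\beta_0}\int\frac{dF}{\mu_0(t;\beta_0)}\ge c\rho.$$
Here $\bar x$ is the average of $\bar X(t;\beta_0)$ with weights proportional to $dF/\mu_0(t;\beta_0)$. It does not depend on $x_j$.

The two choices of $x_j$ give values of $\Theta_j^T(x-\bar x)$ that differ by $2\Theta_{jj}\ge2/\Sigma_{jj}\ge2$. For one of them, $|\Theta_j^T(x-\bar x)|\ge1$. With that choice,
$$|\delta_j|\ge c\rho-CLs\rho^2\ge c\rho/2,$$
which proves (4).

The $n$-fold products of $P$ and $P'$ are within total variation distance $\eta$. Under $P$, an honest interval therefore contains both parameter values with probability at least $1-2\alpha-\eta$. ∎

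### A.5 Proofs of Theorem 2 and Corollary 1

We take $C_1=C_1(K)\ge1$ as large as part (b) requires. In part (a), constants may also depend on $\alpha$, but not on $C_2$.

*Part (a).* Condition on parts 1 and 2, so that $b$ and $m$ are fixed. Put $w=e^{X^Tb}$, $M=(NC_1)^{1/4}$, $\omega=\min(w,M)$ and $A=4/\alpha$. If the moment check passes, no observation in part 3 has $w>M$.

Suppose first that $P(w>M)>A/N$. Then the check passes with probability at most $e^{-A}\le\alpha$. Suppose next that $\mathbb E\omega^4>AC_1$. Since
$$\mathrm{Var}(\mathbb P_N\omega^4)\le M^4\mathbb E\omega^4/N=C_1\mathbb E\omega^4,$$
Chebyshev's inequality shows that the check passes with probability at most $4/A=\alpha$. In both cases $\mathrm{CI}_j=\mathbb R$ with probability at least $1-\alpha$.

It remains to treat the case $P(w>M)\le A/N$ and $\mathbb E\omega^4\le AC_1$. Since $w\le e^{\|b\|_1}$, Lemma 3(b) gives
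$$r\le\mathbb E(w-\omega)/\pi(\tau)\le Ce^{\|b\|_1}/n\le C\widehat q.$$
For $n\ge n_0$, the bounds of Lemma 5 hold on part 3 with probability at least $1-\alpha$, including $|m^T(\widetilde g-g)|\le Cn^{-1/2}$. Work on this event, and suppose both checks pass. Then $\widetilde g=\dot l^{(3)}(b)$ and $\widetilde H=\ddot l^{(3)}(b)$. The definition of $\widehat q$ gives
$$\|g\|_{(s)}\le C\widehat q^{1/2},\qquad\|Hm-e_j\|_{(s)}\le CL\widehat q^{1/2}.$$

The vector $\delta=\beta_0-b$ is $2s$-sparse, so $|v^T\delta|\le\sqrt2\|v\|_{(s)}\|\delta\|$ for every $v$. Lemmas 2 and 3(b) yield
$$c\min(\|\delta\|^2,\|\delta\|)\le r-g^T\delta\le C\widehat q+C\widehat q^{1/2}\|\delta\|.$$
For large $C_2$, the check $\widehat q\le1/C_2$ excludes $\|\delta\|>1$. Hence $\|\delta\|\le C\widehat q^{1/2}$ and $r-g^T\delta\le C\widehat q$. Now write
$$\beta_{0j}-\widehat b_j=m^T(\widetilde g-g)+m^T(g+H\delta)-(Hm-e_j)^T\delta.$$
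By Lemma 2 and $\|m\|_1\le L$, the right side is at most $C(n^{-1/2}+L\widehat q)$ in absolute value. Choosing $C_2\ge C$ proves coverage.

*Part (b).* Lemma 5 with $b=\beta_0$ and $M=\infty$ gives $\|\dot l^{(1)}(\beta_0)\|_\infty\le C_1\lambda_0$ with probability tending to one. Keeping the $s$ largest entries at most doubles the distance to an $s$-sparse vector. Lemma 6 therefore shows that the replacement by zero in Step 1 occurs with vanishing probability, and that
$$\|b-\beta_0\|=\mathcal O_P(\sqrt s\lambda_0),\qquad\|b-\beta_0\|_1=\mathcal O_P(s\lambda_0)=o_P(1).$$

Condition on part 1, with $\|b-\beta_0\|_1\le1$. Then $\mathbb Ee^{8X^Tb}\le e^8K$, so the moment check passes with probability tending to one by Chebyshev's inequality. Lemmas 3(d) and 5 give $\|\dot l^{(3)}(b)\|_{(s)}=\mathcal O_P(\sqrt s\lambda_0)$.

By Lemma 3(c), $\|\Theta_j\|\le C_1$, so $\Theta_j$ is feasible in Step 2. Its objective value is at most
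$$C\|b-\beta_0\|+L\sqrt s\,\|\ddot l^{(2)}(b)-\ddot l(b)\|_{\max}=\mathcal O_P(L\sqrt s\lambda_0).$$
The same bound holds for $m$. By Lemma 5, it persists when $\ddot l^{(2)}$ is replaced by $\ddot l^{(3)}$. Thus
$$\widehat q=\mathcal O_P\{(e^{\|\beta_0\|_1}+s\log p)/n\}=o_P(1).$$
Both checks pass with probability tending to one, and (2) has the stated length. ∎

*Proof of Corollary 1.* The hypothesis gives $s=o(\sqrt n)$ and $s^2\log p=o(n)$. Sufficiency follows from Theorem 2 with $2K$ in place of $K$.

If $e^{\|\beta_0\|_1}/\sqrt n$ is unbounded, so is $\sqrt n$ times the right side of (4). Theorem 1 with a fixed $\eta<1-2\alpha$ gives necessity.

For the last claim, $\frac12\log n\le\|\beta_0\|_1\le K\sqrt s$ forces $s\to\infty$, so $e^{\|\beta_0\|_1}=o(n)$. The two theorems then give the same order. ∎

### A.6 Proof of Theorem 3

For a vector $\xi$ of independent signs, $\mathbb E(u^T\xi-z)^4\le3(\|u\|^2+z^2)^2$. By Cauchy–Schwarz, every event $G$ of probability at least $3/4$ satisfies
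$$\mathbb E1_G(u^T\xi-z)^2\ge(1-\sqrt3/2)(\|u\|^2+z^2)\ge\|u\|^2/8. \tag{7}$$

*Verification of Example 1.* The conditioning event has probability at least $24/25$, which gives Assumption 1. Before conditioning, its intersection with survival to $\tau$ has probability at least $(24/25)(4/5)>3/4$. Hence (7) gives Assumption 2. Assumption 3 and the first two parts of Assumption 4 are immediate.

By symmetry, $\Sigma$ consists of an exchangeable block on $S$ and a diagonal block on $S^c$. Its eigenvalues are at least $c$ by Lemma 3(c). The inverse of the exchangeable block has the form
$$a_1(I_s-\mathbf 1\mathbf 1^T/s)+a_2\mathbf 1\mathbf 1^T/s,\qquad0<a_1,a_2\le1/c.$$
Every row of $\Theta$ thus has at most $s$ nonzero entries and $\ell_1$ norm at most $3/c$.

*Part (a).* We have $\|\beta_0\|_1\le\sqrt s$. Apply Lemma 7 with $M=e^{\sqrt s}$.

*Part (b).* Let $P$ be the law of Example 1, with parameter $\beta_0$. Form $P'$ as in Appendix A.4, with $x$ the indicator vector of $S$ and $\varepsilon=n^{-a'}$. The membership argument there applies unchanged. By uniqueness and symmetry, $\beta_0(P')=\vartheta\beta_0$ for a scalar $\vartheta$.

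With $h$ as in (5), the map $y\mapsto h(y\beta_0)$ is nondecreasing, because $x^T\beta_0=\sqrt s$ is the largest possible risk score. Hence $\vartheta\le1$. At $y=0$ its derivative is $\mathcal O(\varepsilon\sqrt s)$. The derivative of $y\mapsto l(y\beta_0)$ at zero is at most $l(\beta_0)-l(0)\le-c$, by Lemma 3(b). Hence $\vartheta>0$ for large $n$, and $P'\in\mathcal B$.

Lemma 1(a) gives $\vartheta\sqrt s\le a'\log n+5$. Therefore $1-\vartheta\ge1-a'/a-o(1)$.

The argument given above for $\Sigma$ and $\Theta$ also applies to $P'$. A sample from $P'$ contains the added point with probability at most $n^{1-a'}$. This gives both the total variation bound and the bound on $\max_i|X_i^T\beta_0|$. ∎

### A.7 Proofs of Theorem 4 and Proposition 1

By (7), $\mathcal Q(s,\theta)\subseteq\mathcal P(s,8)$. In this class $B=\mathcal O(\sqrt{\log n})$ and $\|\beta_0\|_1=\mathcal O(\log n)$. Put $u_*=\psi(\theta)/\theta$. The expansion
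$$I(u)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)}$$
shows that $I(u)/u$ is strictly increasing and that $uI'(u)\ge2I(u)$.

*Upper bound.* Let $w=e^{X^T\beta_0}$ and $M=e^{s\psi(\theta)}=n^{a+o(1)}$. If $\theta\ge\log2$, then $w\le M$.

Otherwise $I(u_*)=\theta u_*$, and $q=I'(u_*)/\theta\ge2$. Legendre duality gives
$$\log\cosh(q\theta)=q\theta u_*-I(u_*)=(q-1)\psi(\theta).$$
Thus $\mathbb Ew^q\le M^{q-1}$, and $\mathbb E\{w^21(w>M)\}\le M^{2-q}\mathbb Ew^q\le M$. Lemma 7 applies in both cases.

*Lower bound.* Choose $u\in(0,u_*)$ and $\gamma\in(I(u),\theta u)$. These choices allow $\gamma$ to be arbitrarily close to $\psi(\theta)$. Put
$$Z=X_1+\dots+X_s,\qquad G=\{Z\ge su\},\qquad\varepsilon_*=e^{-s\gamma}.$$
Cramér's theorem gives $P(G)=e^{-sI(u)+o(s)}\ge2\varepsilon_*$ for large $n$.

Let $P^0$ have a hazard constant in time and proportional to $e^{\theta Z}$, scaled so that $P^0(T\le\tau)=1/4$. For $0\le\varepsilon\le\varepsilon_*$, obtain $P^\varepsilon$ as follows. Mark each individual in $G$ independently with probability $\varepsilon/P(G)$, and add $\tau$ to the failure time of each marked individual. The design is unchanged, and $P^\varepsilon(T\le\tau)\in[1/5,1/4]$ for large $n$.

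By Lemma 1(b), symmetry and convexity, it suffices to minimize the loss over vectors with $X^T\beta=yZ$. The derivative in $y$ is strictly increasing, and it is jointly continuous in $(y,\varepsilon)$. Its limits as $y\to\pm\infty$ are $\mathbb E\Delta(\pm s-Z)$, which have opposite signs. The minimizer $\vartheta(\varepsilon)$ therefore exists and is continuous in $\varepsilon$, with $\vartheta(0)=\theta$.

If $\vartheta(\varepsilon_*)>0$, Lemma 1(a) applied to $G\cap\{Y=\tau\}$ gives
$$\vartheta(\varepsilon_*)(su-5\sqrt s)\le s\gamma.$$
Fix $\theta_1\in(\gamma/u,\theta)$. Then $\vartheta(\varepsilon_*)<\theta_1$ for large $n$. Let $\varepsilon_2$ be the first point at which $\vartheta=\theta_1$, and let $\varepsilon_1$ be the last earlier point at which $\vartheta=\theta$. All laws $P^\varepsilon$ with $\varepsilon_1\le\varepsilon\le\varepsilon_2$ belong to $\mathcal Q(s,\theta)$.

Revealing the marks can only increase the Hellinger distance. The marking probabilities are at most $1/2$, so
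$$\int\big(\sqrt{dP^\varepsilon}-\sqrt{dP^{\widetilde\varepsilon}}\big)^2\le2(\sqrt\varepsilon-\sqrt{\widetilde\varepsilon})^2.$$
Divide $[\sqrt{\varepsilon_1},\sqrt{\varepsilon_2}]$ into $k=\lceil4\sqrt{n\varepsilon_*}\rceil$ equal steps. For adjacent laws, the $n$-fold products are within total variation distance $\sqrt2/4<1/2$. For some adjacent pair, $\beta_{01}$ differs by at least $(\theta-\theta_1)/k$. Under one of these two laws, any estimator errs by at least $(\theta-\theta_1)/(2k)$ with probability at least $1/4$.

Finally, $n\varepsilon_*=n^{1-a\gamma/\psi(\theta)+o(1)}$. If $a<1$, taking $\gamma$ close to $\psi(\theta)$ proves the lower bound in (a). If $a>1$, take $\gamma$ with $a\gamma>\psi(\theta)$. Then $k=1$ for large $n$, which proves (b). ∎

*Proof of Proposition 1.* Under correct specification with covariates in $[-1,1]$, Lemma 3.3 of Huang et al. (2013) gives
$$P\{\|\dot l_n(\beta_0)\|_\infty>x\}\le2p\,e^{-nx^2/8}.$$
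Take $x=4\lambda_0$ and apply Lemma 6, using $e^{C_0B}s\sqrt{\log p}=n^{o(1)}$. ∎

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Bednarski, T. (1993). Robust estimation in Cox's regression model. *Scand. J. Statist.* 20, 213–225.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45, 615–646.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 1099–1135.

Cox, D. R. (1972). Regression models and life-tables. *J. R. Stat. Soc. B* 34, 187–220.

Fang, E. X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. *J. R. Stat. Soc. B* 79, 1415–1437.

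Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* 41, 1142–1165.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15, 2869–2909.

Kong, S. and Nan, B. (2014). Non-asymptotic oracle inequalities for the high-dimensional Cox regression via lasso. *Statist. Sinica* 24, 25–42.

Kong, S., Yu, Z., Zhang, X. and Cheng, G. (2018). High dimensional robust inference for Cox regression models. arXiv:1811.00535.

Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. *J. Amer. Statist. Assoc.* 84, 1074–1078.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *Proc. COLT*.

Reid, N. and Crépeau, H. (1985). Influence functions for proportional hazards regression. *Biometrika* 72, 1–9.

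Struthers, C. A. and Kalbfleisch, J. D. (1986). Misspecified proportional hazard models. *Biometrika* 73, 363–369.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42, 1166–1202.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Xia, L., Nan, B. and Li, Y. (2021). Statistical inference for Cox proportional hazards models with a diverging number of covariates. arXiv:2106.03244.

Yu, Y., Bradic, J. and Samworth, R. J. (2018). Confidence intervals for high-dimensional Cox models. arXiv:1803.01150.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76, 217–242.
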